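# Low-rank Optimal Transport: Sample Complexity from a Single Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank optimal transport (LOT) compares two probability measures through couplings that are mixtures of $r$ product measures. The main statistical result of Scetbon and Cuturi (2022) states that, with high probability, the LOT cost between two samples of size $n$ exceeds its population value by $O(n^{-1/2})$, whatever the dimension. We give a short proof of this result, which uses one explicit coupling, a variance computation and one application of McDiarmid's inequality. The bound we obtain is also stronger: it holds for every $n$ with small numerical constants, and it does not depend on the weights of an optimal mixture.

## 1 Introduction

In most applications of optimal transport (OT), the measures to be compared are known only through samples. Replacing them by their empirical versions produces an error that may decay as slowly as $n^{-1/d}$ in dimension $d$ (Dudley, 1969). This is one of the reasons for regularizing the problem.

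**Regularizing OT through the rank.** Forrow et al. (2019) proposed to work with couplings that factor through a latent variable with $r$ values. They proved a parametric rate, with a dimension-dependent constant, for a barycentric surrogate of this problem. Scetbon et al. (2021) gave a solver for the rank-constrained problem itself, and further algorithms are due to Halmos et al. (2024) and Schmidt et al. (2026).

**Statistics of the plug-in estimator.** Scetbon and Cuturi (2022, Propositions 4 and 5) established a dimension-free upper bound for the plug-in estimator of LOT. Theirs is the only earlier proof that we know of. It attaches latent labels to the samples and builds a random measure whose cost is unbiased but whose marginals are wrong. That measure is then compared with a second, feasible one. The difference splits into five terms, which are controlled in probability and combined by a union bound. The result depends on the smallest weight of an optimal mixture. Removing this dependence for large $n$ takes a second argument, based on the extension of McDiarmid's inequality by Kutin (2002).

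**Our Contributions.** We observe that the estimator itself has bounded differences, so that a feasible coupling only needs to be good *on average*. *(i)* We bound the expected estimator with a single coupling, whose conditional expected cost can be computed exactly. *(ii)* We deduce one inequality that implies both propositions of Scetbon and Cuturi (2022). *(iii)* We show that the constant in our bound on the expectation cannot be improved by more than a factor $1.26$.

**Notations.** Throughout, $\mathcal X$ and $\mathcal Y$ are compact metric spaces, $\mu$ and $\nu$ are Borel probability measures on them, and $c:\mathcal X\times\mathcal Y\to\mathbb R_+$ is continuous. The set of probability vectors of length $r$ is $\Delta_r$. Minima and positive parts of vectors are taken entrywise.

## 2 Background on Low-rank Optimal Transport

Let $\Pi_r(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$ of the form $\sum_{k=1}^r\lambda_k\,\mu_k\otimes\nu_k$, where $\lambda\in\Delta_r$ and the $\mu_k,\nu_k$ are probability measures. Requiring positive weights gives the same set, since one can drop a null term and split another. The LOT cost is
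$$\mathrm{LOT}_{r,c}(\mu,\nu)\triangleq\inf_{\pi\in\Pi_r(\mu,\nu)}\int c\,d\pi .$$

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be mutually independent, with empirical measures $\hat\mu_n$ and $\hat\nu_n$. Let $\mathcal P_r$ be the set of matrices $\sum_{k=1}^r u_kv_k^T$, with $u_k,v_k\in\mathbb R_+^n$, whose rows and columns all sum to $1/n$. The plug-in estimator has the usual matrix form
$$\mathrm{LOT}_{r,c}(\hat\mu_n,\hat\nu_n)=\inf_{P\in\mathcal P_r}\sum_{i,j=1}^nP_{ij}\,c(X_i,Y_j).\tag{1}$$
Appendix A checks this identity, including when sample points coincide. Note that $\mathcal P_r$ does not depend on the samples.

We can now state the results to be reproved. Proposition 4 of Scetbon and Cuturi (2022) provides a constant $K_r$ such that, for all $n\ge1$ and $\delta>0$, with probability at least $1-2\delta$,
$$\mathrm{LOT}_{r,c}(\hat\mu_n,\hat\nu_n)-\mathrm{LOT}_{r,c}(\mu,\nu)\le 11\|c\|_\infty\sqrt{\frac rn}+K_r\|c\|_\infty\left[\sqrt{\frac{\log(40/\delta)}{n}}+\frac{\sqrt r\log(40/\delta)}{n}\right].\tag{2}$$
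Their constant is $K_r=14/\min_k\lambda_k^*\ge14r$, where $\lambda^*$ is the weight vector of an optimal coupling. Their Proposition 5 provides a threshold $N_{r,\delta}$ such that, for $n\ge N_{r,\delta}$ and with the same probability,
$$\mathrm{LOT}_{r,c}(\hat\mu_n,\hat\nu_n)-\mathrm{LOT}_{r,c}(\mu,\nu)\le 11\|c\|_\infty\sqrt{\frac rn}+77\|c\|_\infty\sqrt{\frac{\log(40/\delta)}{n}}.\tag{3}$$

## 3 Sample Complexity of LOT

We start with the expectation of the estimator. The following bound is proved in Appendix B.1.

**Proposition 1.** *For all $r,n\ge1$,*
$$\mathbb E\,\mathrm{LOT}_{r,c}(\hat\mu_n,\hat\nu_n)\le\mathrm{LOT}_{r,c}(\mu,\nu)+\|c\|_\infty\sqrt{\frac{r-1}{2n}} .$$

The idea is to label each sample point by the mixture component it comes from, and to couple the two histograms of labels by an $r\times r$ matrix $T$ with as much diagonal mass as possible. Each entry $T_{kl}$ is then spread uniformly over the pairs of points labelled $(k,l)$. The resulting matrix has up to $r^2$ blocks but at most $r$ distinct rows, so it is feasible without any correction. Its expected cost given the labels is linear in $T$, and no division by a mixture weight occurs.

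**Remark 1.** The ingredients of this construction are known. Labelling the samples and matching the common mass of the two histograms are ideas from the proof of Scetbon and Cuturi (2022). The block matrix is an instance of the latent coupling factorization of Lin et al. (2021), which Halmos et al. (2024) use to parameterize LOT. The matrix $T$ is the classical maximal coupling, and the $\ell_1$ estimate for histograms already appears in Dudley (1969). The simplification comes from combining them in expectation, conditionally on the labels.

We turn next to deviations. By (1), moving one sample point changes the estimator by at most $\|c\|_\infty/n$. McDiarmid's inequality therefore applies to the optimal value directly, as it does for unregularized OT (Weed and Bach, 2019). Appendix B.2 gives the details.

**Proposition 2.** *For all $r,n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
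$$\mathrm{LOT}_{r,c}(\hat\mu_n,\hat\nu_n)-\mathrm{LOT}_{r,c}(\mu,\nu)\le\|c\|_\infty\sqrt{\frac{r-1}{2n}}+\|c\|_\infty\sqrt{\frac{\log(1/\delta)}{n}} .\tag{4}$$

For $\delta\ge1/2$, statements (2) and (3) are vacuous. For $\delta<1/2$, comparing them term by term with (4) gives the original results in full.

**Corollary 1.** *Inequality (2) holds with $K_r=1$, and inequality (3) holds with $N_{r,\delta}=1$.*

Finally, the argument loses little in the worst case. The following example is worked out in Appendix B.3.

**Proposition 3.** *Let $r\ge2$, let $\mu=\nu$ be uniform on $\mathcal X=\mathcal Y=\{1,\dots,r\}$, and let $c(x,y)=\mathbf 1_{x\ne y}$. Then*
$$\liminf_{n\to\infty}\sqrt n\,\Big[\mathbb E\,\mathrm{LOT}_{r,c}(\hat\mu_n,\hat\nu_n)-\mathrm{LOT}_{r,c}(\mu,\nu)\Big]\ge\mathbb E|G|\,\sqrt{\frac{r-1}{2}},$$
*where $G$ is a standard Gaussian variable, so that $\mathbb E|G|=0.797\ldots$*

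**Conclusion.** The dimension-free upper bound for LOT follows from two facts: the upward bias of the estimator is controlled by the mismatch between two histograms on $r$ labels, and each sample point carries mass $1/n$. Like (2) and (3), our bound is one-sided. We do not address how far the estimator can fall below $\mathrm{LOT}_{r,c}(\mu,\nu)$.

## Supplementary materials

## A On the Matrix Form of $\mathrm{LOT}_{r,c}$

The linear map $P\mapsto\sum_{i,j}P_{ij}\delta_{(X_i,Y_j)}$ preserves costs and sends each $u_kv_k^T$ to a product measure. It therefore maps $\mathcal P_r$ into $\Pi_r(\hat\mu_n,\hat\nu_n)$, and (1) follows once we show that it is onto.

Let $s_i$ and $t_j$ be the multiplicities of $X_i$ and $Y_j$ in their samples. A preimage of $\pi\in\Pi_r(\hat\mu_n,\hat\nu_n)$ is $P_{ij}\triangleq\pi(\{(X_i,Y_j)\})/(s_it_j)$. Its $i$-th row sums to $\hat\mu_n(\{X_i\})/s_i=1/n$, and likewise for the columns. Each of the $r$ product terms of $\pi$ contributes one matrix $u_kv_k^T$ with $u_k,v_k\in\mathbb R^n_+$. Hence $P\in\mathcal P_r$.

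## B Proofs

### B.1 Proof of Proposition 1

Fix any $\pi=\sum_k\lambda_k\,\mu_k\otimes\nu_k\in\Pi_r(\mu,\nu)$ and set $c_{kl}\triangleq\int c\,d(\mu_k\otimes\nu_l)\in[0,\|c\|_\infty]$.

Since $\mu=\sum_k\lambda_k\mu_k$ and $\nu=\sum_k\lambda_k\nu_k$, we may generate the samples in two stages without changing their law. First draw labels $Z_1,\dots,Z_n,W_1,\dots,W_n$ independently from $\lambda$. Then, given the labels, draw $X_i\sim\mu_{Z_i}$ and $Y_j\sim\nu_{W_j}$ independently.

Let $p,q\in\Delta_r$ be the empirical frequencies of $(Z_i)$ and $(W_j)$. The vectors $(p-q)_+$ and $(q-p)_+$ both have total mass $\tau\triangleq\frac12\|p-q\|_1$. Hence the nonnegative matrix
$$T\triangleq\operatorname{diag}(\min(p,q))+\frac1\tau\,(p-q)_+(q-p)_+^T$$
has row sums $p$ and column sums $q$. Its second term, omitted if $\tau=0$, has total mass $\tau$.

Spread $T_{kl}$ uniformly over the block $\{(i,j):Z_i=k,\ W_j=l\}$, that is, set
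$$P_{ij}\triangleq\frac{T_{Z_iW_j}}{(np_{Z_i})(nq_{W_j})}.$$
No mass is lost on empty blocks, because $T_{kl}\le\min(p_k,q_l)$. The $np_k$ rows labelled $k$ are equal and have total mass $p_k$, so each sums to $1/n$. The same reasoning applies to the columns. Moreover $P=\sum_ku_kv_k^T$, where $u_k$ is the indicator vector of the rows labelled $k$ and $v_k^T$ is their common value (zero if there are none). Thus $P\in\mathcal P_r$.

As $P$ depends only on the labels, (1) gives
$$\mathbb E\big[\mathrm{LOT}_{r,c}(\hat\mu_n,\hat\nu_n)\,\big|\,Z,W\big]\le\sum_{i,j}P_{ij}\,c_{Z_iW_j}=\sum_{k,l}T_{kl}\,c_{kl}\le\sum_kp_k\,c_{kk}+\|c\|_\infty\,\tau .$$
The first term on the right has expectation $\sum_k\lambda_kc_{kk}=\int c\,d\pi$. For the second, $p_k-q_k$ is centered with variance $2\lambda_k(1-\lambda_k)/n$, so by Cauchy–Schwarz
$$\mathbb E\,\tau\le\frac12\sum_k\sqrt{\frac{2\lambda_k(1-\lambda_k)}{n}}\le\sqrt{\frac{\big(\sum_k\lambda_k\big)\big(\sum_k(1-\lambda_k)\big)}{2n}}=\sqrt{\frac{r-1}{2n}} .$$
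Taking the infimum over $\pi$ concludes the proof. $\square$

### B.2 Proof of Proposition 2

We use the bounded differences inequality in its standard form.

**Theorem** (McDiarmid, 1989). *Let $F$ be a measurable function of $m$ independent random variables that changes by at most $b>0$ when any one of its arguments is changed. Then $\mathbb P(F-\mathbb EF\ge t)\le\exp\big(-2t^2/(mb^2)\big)$ for all $t>0$.*

We may assume $\|c\|_\infty>0$. Let $F$ be the right-hand side of (1), viewed as a function of the $2n$ sample points. It is an infimum of continuous functions, hence upper semicontinuous and measurable.

For every $P\in\mathcal P_r$, changing one sample point changes $\sum_{i,j}P_{ij}c(X_i,Y_j)$ by at most $\|c\|_\infty/n$. Indeed, the affected row or column has mass $1/n$, and $0\le c\le\|c\|_\infty$. The same bound then holds for the infimum $F$.

The theorem, with $m=2n$ and $b=\|c\|_\infty/n$, shows that
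$$F\le\mathbb EF+\|c\|_\infty\sqrt{\frac{\log(1/\delta)}{n}}$$
with probability at least $1-\delta$. Bounding $\mathbb EF$ by Proposition 1 gives (4). $\square$

### B.3 Proof of Proposition 3

The coupling $\frac1r\sum_k\delta_k\otimes\delta_k$ shows that $\mathrm{LOT}_{r,c}(\mu,\nu)=0$. Any coupling of $\hat\mu_n$ and $\hat\nu_n$ puts mass at most $\min(\hat\mu_n(\{k\}),\hat\nu_n(\{k\}))$ on $(k,k)$, so
$$\mathrm{LOT}_{r,c}(\hat\mu_n,\hat\nu_n)\ge\frac12\sum_{k=1}^r\big|\hat\mu_n(\{k\})-\hat\nu_n(\{k\})\big| .$$
By the central limit theorem, each $\sqrt n\,\big(\hat\mu_n(\{k\})-\hat\nu_n(\{k\})\big)$ converges in law to $\frac{\sqrt{2(r-1)}}{r}\,G$. Applying Fatou's lemma for convergence in law to each of the $r$ terms gives the claim. $\square$
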